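# Constant-Factor Overparameterization Is Necessary and Sufficient for Agnostic Learning of Linear Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many hidden states an efficient learner needs in order to predict as well as the best linear dynamical system of order $n$, when the data need not come from such a system. We determine the number of extra states up to a constant factor. Given any stable system, a deterministic algorithm returns a model with at most $82n$ states whose squared $\mathcal H_2$ error is at most the optimal order-$n$ error plus $\epsilon$. Its running time is polynomial in the input size and $\log(1/\epsilon)$. Conversely, for an absolute constant $c>0$, the same task is NP-hard with $(1+c)n$ states. From a single trajectory with white Gaussian inputs, we obtain a model with at most $164n$ states that satisfies an oracle inequality with leading constant one and a fast rate. To our knowledge, this is the first polynomial-time agnostic guarantee in which the size of the learned model depends on $n$ alone.

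## 1 Introduction

A linear dynamical system of order $n$ maps inputs $u_t\in\mathbb R^q$ to predictions $\hat y_t\in\mathbb R^p$ through a hidden state $h_t\in\mathbb R^n$:

$$h_t=Ah_{t-1}+Bu_t,\qquad \hat y_t=Ch_t. \tag{1}$$

Its behavior is determined by its Markov parameters $g_k=CA^kB$, $k\ge0$. A separate feedthrough matrix $D$ can be included with $\operatorname{rank}D$ more states.

Models of this form are used in control and in the recurrent layers of sequence models. The order is the memory that the model needs at run time, so it is kept small even when the true system has high order or is nonlinear. The natural goal is then *agnostic*: predict as well as the best system of order $n$.

With white inputs and squared loss, this means approximating a given matrix sequence in $\ell^2$ by the Markov parameters of an order-$n$ system. That is the nonconvex problem of $\mathcal H_2$-optimal model reduction (Wilson, 1970). A common remedy for the nonconvexity is to fit more states than the benchmark has. How many extra states does a polynomial-time algorithm need to match the global optimum of order $n$?

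### 1.1 Relevant Work

**Learning linear dynamical systems.** Hardt, Ma and Recht (2018) proved that overparameterization helps. Their gradient method succeeds with $O(n)$ states if the data come from an order-$n$ system whose poles satisfy a nondegeneracy condition. The realizable case is also treated by Oymak and Ozay (2019), Lee (2022), and Bakshi et al. (2023). Sarkar, Rakhlin and Dahleh (2021) estimate balanced truncations, which need not be $\mathcal H_2$-optimal. Spectral filtering (Hazan et al., 2017, 2018) and atomic norm methods (Shah et al., 2012) use convex relaxations, and the bounds on the size of their predictors depend on the horizon or on the spectral radius.

**Model reduction.** The standard $\mathcal H_2$ method seeks a stationary point (Gugercin, Antoulas and Beattie, 2008). Algebraic methods find global optima at exponential cost (Hanzon, Maciejowski and Chou, 2007). Semidefinite relaxations are known to be exact under additional conditions (Necoara and Ionescu, 2018), and lower bounds on the optimum are given by Baratchart, Chevillard and Qian (2016). The problem is tractable in the Hankel norm (Glover, 1984), and was recently shown to be NP-hard in the $\mathcal H_\infty$ norm (arXiv:2612.46146).

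| Paper | Target | Size of the output | Guarantee |
|---|---|---|---|
| Hardt et al. (2018) | Order $n$, condition on poles | $O(n)$ states | Optimal risk $+\,\epsilon$ |
| Lee (2022) | Order $n$ | Filter as long as the memory | Optimal risk $+\,\epsilon$ |
| Hazan et al. (2017) | Agnostic | Grows with the horizon | Regret against symmetric $A$ |
| Gugercin et al. (2008) | Any order | $n$ states | Stationarity at convergence |
| This paper | Any order | $82n$ states | Global optimum $+\,\epsilon$ |
| This paper | Any order | $(1+c)n$ states | NP-hard |

**Techniques.** Our proofs build on the following ideas.

- Greedy selection of poles is the adaptive Fourier decomposition of Qian and Wang (2011), extended to matrices by Alpay et al. (2017).
- Lemma 2 is a dimension-free dual form of a Bernstein inequality for rational functions (Pekarskii, 1984). Its proof uses weighted Hankel matrices, as in Peller (2003).
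- The compression step relaxes a rank-constrained matrix inequality of the kind studied by Grigoriadis (1997). It is rounded by an inertia argument in the style of Glover (1984).
- Alternating growth and pruning is known from sparse optimization (Shalev-Shwartz, Srebro and Zhang, 2010) and from recovery with approximate projections (Hegde, Indyk and Schmidt, 2015).
- Corollary 1 adapts the star estimator of Audibert (2007).
- The hardness proof uses pairwise separated quantum expanders (Pisier, 2014). Briët, Regev and Saket (2017) prove hardness for general quadratic forms in matrix variables, whereas we need a form with boundedly many terms.

### 1.2 Summary of Our Contributions

Theorem 1 matches the order-$n$ optimum with $82n$ states. Greedy growth alone would need $O(n\log(1/\epsilon))$ states in our analysis. We remove the dependence on $\epsilon$ by showing that a model which has not yet reached the optimum must be close to an order-$n$ system. It can therefore be compressed cheaply and grown again.

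Theorem 2 gives the corresponding guarantee from one trajectory. It also improves the leading term in Lee's bound for the realizable case. Theorem 3 shows that $\Omega(n)$ extra states are necessary unless $\mathrm P=\mathrm{NP}$. All proofs are in the appendices.

## 2 Problem Setup

**Notation.** We write $M'$ for the transpose, $M^*$ for the adjoint, and $\|M\|_2$ for the spectral norm. A *response* is a sequence $f=(f_k)_{k\ge0}$ of $p\times q$ matrices with $\|f\|^2=\sum_k\|f_k\|_F^2<\infty$. This is the squared $\mathcal H_2$ norm. The columns of $f$ lie in $\ell^2(\mathbb R^p)$, and operators on that space act on $f$ column by column. The left shift is $(Lx)_k=x_{k+1}$.

**Setup.** A pair $(A,C)$ is *stable* if $A$ has spectral radius below one. It defines the operator $Ox=(CA^kx)_{k\ge0}$ and the Gramian $Q=O^*O$, which satisfy

$$LO=OA,\qquad Q=A'QA+C'C.$$

Let $\mathcal S_n$ be the set of responses $OB$ of stable systems with at most $n$ states. Our benchmark is

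$$E_n(f)=\inf_{r\in\mathcal S_n}\|f-r\|^2.$$

No stability margin or conditioning is required of $r$.

A *mode space* is a finite-dimensional $L$-invariant subspace $K\subset\ell^2(\mathbb R^p)$. Since $L^kx\to0$ for every $x$, the mode spaces are exactly the ranges of the operators $O$ of stable pairs. Let $P_K$ be the orthogonal projection onto $K$, and put

$$e_f(K)=\|f-P_Kf\|^2.$$

Then $P_Kf\in\mathcal S_{\dim K}$ and $E_n(f)=\inf_{\dim K\le n}e_f(K)$.

Running times count bit operations. Systems and mode spaces are given by rational stable realizations. Gramians, the matrices $O^*\hat O$ for two pairs, and the projections $P_Kf$ are then computed exactly by solving linear equations.

**Lemma 1.** *Let $f=OB$, let $K$ be a mode space, and put $M=O^*(I-P_K)O$. Then*

$$e_f(K)=\operatorname{Tr}(B'MB),\qquad 0\preceq A'MA\preceq M\preceq Q,\qquad \operatorname{rank}(Q-M)\le\dim K.$$

## 3 Grow-and-Compress Approach and Convergence Analysis

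In this section $\tau\in(0,1)$ is a tolerance. Polynomial time means polynomial in the size of the input and $\log(1/\tau)$.

### 3.1 Growth Step

For a real or complex response $e$, define

$$\gamma(e)=\sup_{|z|<1}\,(1-|z|^2)\Big\|\sum_{k\ge0}e_kz^k\Big\|_2^2 .$$

This is the largest energy of $e$ that one complex state can capture. The next lemma says that $n$ states capture at most $\pi^2n$ times as much.

**Lemma 2.** *If $r$ is the response of a stable real or complex system with at most $n$ states, then $|\langle e,r\rangle|\le\pi\sqrt{n\gamma(e)}\,\|r\|$.*

We need the same statement relative to a current mode space. With $f=OB$ and $M$ as in Lemma 1, put

$$\Phi(a)=(1-|a|^2)\,B'(I-aA')^{-1}(M-A'MA)(I-\bar aA)^{-1}B,\qquad \gamma_f(K)=\sup_{|a|<1}\|\Phi(a)\|_2 .$$

**Lemma 3.** *We have $\gamma_f(K)\le e_f(K)$, and every $r\in\mathcal S_k$ satisfies*

$$|\langle f-P_Kf,\,r\rangle|\le\pi\sqrt{k\,\gamma_f(K)}\;\|r-P_Kr\|. \tag{2}$$

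*A polynomial-time procedure $\mathrm{Grow}(K)$ returns $\tilde\gamma\in[\gamma_f(K)-\tau,\gamma_f(K)]$ and a mode space $K^+$ with $\dim K^+\le\dim K+2$ and $e_f(K^+)\le e_f(K)-\tilde\gamma$.*

### 3.2 Compression Step

The first lemma below keeps bit lengths bounded across iterations. The second reduces the number of states.

**Lemma 4.** *A polynomial-time procedure $\mathrm{Round}(K)$ returns a mode space $\tilde K$ with $\dim\tilde K\le\dim K$ and $e_f(\tilde K)\le e_f(K)+\tau$. The size of $\tilde K$ is polynomial in the size of $f$, $\dim K$ and $\log(1/\tau)$, whatever the size of $K$.*

**Lemma 5.** *Given a stable system with response $g$, a polynomial-time procedure $\mathrm{Compress}(g,n)$ returns a mode space $K$ with $\dim K<2n$ and $e_g(K)\le2E_n(g)+\tau$.*

Applied to $f$, Lemma 5 would lose a factor of two in the error. We apply it to the current model instead, whose distance to $\mathcal S_n$ can be far smaller.

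### 3.3 The Combined Algorithm

We may assume $\epsilon<\min\{1,\|f\|^2\}$ and that $n$ is below the number of states of the given system.

> **Algorithm 1: Grow and compress**
>
> **Input:** $f$, $n$, $\epsilon$.
>
> **Initialization:** $\tau=\epsilon/(10^4n)$ and $K=\{0\}$.
>
> **Repeat** $\lceil10\ln(20n\|f\|^2/\epsilon)\rceil$ times:
> 1. Set $K_0=\mathrm{Round}(\mathrm{Compress}(P_Kf,n))$.
> 2. For $j=0,\dots,40n-1$, set $(\tilde\gamma_j,K^+)=\mathrm{Grow}(K_j)$ and $K_{j+1}=\mathrm{Round}(K^+)$.
> 3. Set $K=K_j$ for an index $j<40n$ that minimizes $\tilde\gamma_j$.
>
> **Output:** the projection of $f$ onto the space with the least error among all the $K_j$ computed.

**Theorem 1.** *For every rational stable system with response $f$, Algorithm 1 returns $\hat g\in\mathcal S_{82n}$ with*

$$\|f-\hat g\|^2\le E_n(f)+\epsilon .$$

*It is deterministic and runs in time polynomial in the size of the system and $\log(1/\epsilon)$.*

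The proof tracks $s=\pi^2n\gamma_f(K)$, which bounds the excess error. As long as the excess exceeds $\epsilon$, the current model is within squared distance $4s$ of $\mathcal S_n$. Compression then leaves an excess of at most $17s$, and $40n$ growth steps reach a space where $s$ is smaller by a constant factor.

Two calls give a margin, like the one enjoyed by the projection onto a convex set.

**Corollary 1.** *Let $g^{(1)}$ and $g^{(2)}$ be the outputs of Algorithm 1 on $f$ and on $2f-g^{(1)}$. Then $\hat g=(2g^{(1)}+g^{(2)})/3$ lies in $\mathcal S_{164n}$, and*

$$\|f-\hat g\|^2+\tfrac18\|\hat g-r\|^2\le\|f-r\|^2+\epsilon\qquad\text{for all }r\in\mathcal S_n. \tag{3}$$

## 4 Markov Parameter Estimation and Learning from a Single Trajectory

Let $\omega_t=(u_t,w_t)$, $t\in\mathbb Z$, be i.i.d., where $u_t\sim\mathcal N(0,I_q)$ and $w_t$ is an unobserved disturbance. The outputs are

$$y_t=z_t+\zeta_t,\qquad z_t=\Psi(\omega_t,\omega_{t-1},\dots).$$

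Here $\Psi$ is any measurable map with $\mathbb E\|z_t\|^4<\infty$. The noises $\zeta_t\sim\mathcal N(0,\sigma^2I_p)$ are independent of each other and of $\omega$.

The risk of a response $g$ is $R(g)=\mathbb E\|y_t-\sum_kg_ku_{t-k}\|^2$. With $f_k=\mathbb E[y_tu_{t-k}']$, orthogonality gives

$$R(g)=R(f)+\|f-g\|^2. \tag{4}$$

Fix a truncation length $T$, and define

$$\bar z_t=\mathbb E[z_t\mid\omega_t,\dots,\omega_{t-T+1}],\qquad \beta_T^2=\mathbb E\|z_t-\bar z_t\|^2,\qquad \vartheta^4=\mathbb E\Big\|z_t-\sum_kf_ku_{t-k}\Big\|^4 .$$

The quantity $\beta_T$ measures memory beyond lag $T$. It tends to zero, and does so exponentially for stable linear systems. The quantity $\vartheta$ vanishes for linear systems of any order without process noise.

Put $x_t=[u_t'\ \cdots\ u_{t-T+1}']'$. The learner observes $(x_t,y_t)$ for $T\le t<T+N$ and forms the least squares estimate

$$[\hat f_0\ \cdots\ \hat f_{T-1}]=\Big(\sum_ty_tx_t'\Big)\Big(\sum_tx_tx_t'\Big)^{-1},\qquad \hat f_k=0\quad(k\ge T).$$

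It then applies Corollary 1, with accuracy $\epsilon/2$, to a rational approximation of $\hat f$.

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Let $\delta\in(0,1/2)$ and $N\ge C_0T(q+\log(T/\delta))$. The learner runs in polynomial time and returns $\hat g\in\mathcal S_{164n}$ such that, with probability at least $1-\delta$,*

$$R(\hat g)\le\inf_{r\in\mathcal S_n}R(r)+C_0\,\frac{\sigma^2n\,(p+q+\log(T/\delta))}{N}+\frac{C_0}{\delta}\Big(\frac{\vartheta^2T^2q}{N}+\beta_T^2\Big)+\epsilon .$$

When $f\in\mathcal S_n$ and $\vartheta=0$, the leading term of the squared error in Lee (2022) is $\sigma^2n(p+q+\log(T/\delta))\log T/N$, which that paper shows to be optimal up to logarithms. Theorem 2 removes the factor $\log T$, drops the assumption $f\in\mathcal S_n$, and returns $O(n)$ states in place of a filter of length $T$.

Without extra states the rate $1/N$ is unattainable, regardless of computation. This is an instance of a known obstruction for nonconvex classes (Lee, Bartlett and Williamson, 1998).

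**Proposition 1.** *Let $p=q=2$, $n=T=1$ and $N\ge\sigma^2>0$. For every learner with output in $\mathcal S_1$, there is a system with $\vartheta=\beta_1=0$ on which its excess risk is at least $\sigma/(2\sqrt N)$ with probability at least $1/4$.*

## 5 Necessity of Linearly Many Extra States

**Theorem 3.** *There are absolute constants $c,\kappa>0$ for which the following task is NP-hard. Given $n$ and a rational system with response $f$, find a stable system with at most $(1+c)n$ states whose response $g$ satisfies*

$$\|f-g\|^2\le E_n(f)+c\|f\|^2 .$$

*This holds even when $\|A\|_2\le1-\kappa$ and $I/2\preceq Q\preceq2I$.*

Since $E_n(f)\le\|f\|^2$, it is also NP-hard to reach error $(1+c)E_n(f)$ with $(1+c)n$ states. The hard systems have constant memory, so the result carries over to learning.

**Corollary 2.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no learner running in time polynomial in $n,p,q,T,1/\epsilon$ attains excess risk $\epsilon$ with probability $2/3$ using at most $(1+c)n$ states. This holds even for noiseless linear systems with $\|f\|\le1$ and $\beta_T=0$.*

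## 6 Concluding Remarks and Future Directions

Assuming $\mathrm P\ne\mathrm{NP}$, the number of extra states needed to match the best order-$n$ system in polynomial time is $\Theta(n)$. The same overhead gives a fast-rate oracle inequality from a single trajectory.

Several questions remain. The constants $1+c$ and $82$ are far apart, and we have not optimized them. The hard instances have many inputs and outputs, so scalar systems may need fewer extra states. We do not claim that the term involving $\vartheta$ in Theorem 2 is optimal, and we have not treated correlated inputs.

## Appendix A: Growing and Compressing Mode Spaces

### A.1 Proof of Lemma 1

We have $x'Mx=\operatorname{dist}(Ox,K)^2$. The shift $L$ is a contraction that maps $K$ into itself, so

$$\operatorname{dist}(OAx,K)=\operatorname{dist}(LOx,K)\le\operatorname{dist}(Ox,K).$$

Hence $A'MA\preceq M$. The other claims follow from $f=OB$ and $Q-M=O^*P_KO$. ∎

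### A.2 Proof of Lemma 2

Let $w_i=\Gamma(i+\frac12)/(\sqrt\pi\,\Gamma(i+1))$ be the Taylor coefficients of $(1-z)^{-1/2}$. Then $\sum_{i+j=k}w_iw_j=1$ for every $k$. Define block matrices, indexed by $i,j\ge0$, by

$$H_{ij}=\sqrt{w_iw_j}\;r_{i+j},\qquad G_{ij}=\frac{e_{i+j}}{(i+j+1)\sqrt{w_iw_j}} .$$

The matrix $H$ factors through the state space of $r$, so its rank is at most $n$. Also $\|H\|_F=\|r\|$, so its nuclear norm is at most $\sqrt n\|r\|$. Summing along antidiagonals gives $\sum_{i,j}\operatorname{Tr}(G_{ij}^*H_{ij})=\langle e,r\rangle$, with absolute convergence. By trace duality, it suffices to prove $\|G\|_2\le\pi\sqrt{\gamma(e)}$.

Let $x=(x_i)$ and $y=(y_j)$ be finitely supported. Put $x(z)=\sum_ix_iz^i/\sqrt{w_i}$, define $y(z)$ likewise, and put $e(z)=\sum_ke_kz^k$. Let $\mathrm m$ be normalized area measure on the unit disk. Since $\int e(z)\bar z^k\,d\mathrm m=e_k/(k+1)$,

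$$|x^*Gy|=\Big|\int x(z)^*e(z)\,y(\bar z)\,d\mathrm m\Big|\le\sqrt{\gamma(e)}\int\frac{\|x(z)\|\,\|y(\bar z)\|}{\sqrt{1-|z|^2}}\,d\mathrm m .$$

Monomials are orthogonal for radial weights, and

$$\frac1{w_i}\int\frac{|z|^{2i}}{\sqrt{1-|z|^2}}\,d\mathrm m=\frac1{w_i}\int_0^1\frac{t^i\,dt}{\sqrt{1-t}}=\frac{\pi\,\Gamma(i+1)^2}{\Gamma(i+\frac12)\Gamma(i+\frac32)}\le\pi$$

by log-convexity of $\Gamma$. Cauchy–Schwarz now gives $|x^*Gy|\le\pi\sqrt{\gamma(e)}\|x\|\|y\|$. ∎

### A.3 Proof of Lemma 3

**The inequalities.** Complexify all spaces. The right shift $L^*$ maps $K^\perp$ isometrically onto a subspace of $K^\perp$ of codimension $p$, and the ranges of its powers intersect in $\{0\}$. By the Wold decomposition, it is unitarily equivalent on $K^\perp$ to the right shift on $\ell^2(\mathbb C^p)$. Thus there is an isometry $J^*$ of $\ell^2(\mathbb C^p)$ onto $K^\perp$ that commutes with $L^*$. Taking adjoints,

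$$JL=LJ,\qquad JJ^*=I,\qquad J^*J=I-P_K .$$

Define $C_1x=(JOx)_0$. Since $LJO=JOA$, we get $(Jf)_k=C_1A^kB$ and $C_1^*C_1=M-A'MA$. Therefore

$$\gamma_f(K)=\gamma(Jf)\le\|Jf\|^2=e_f(K).$$

The same computation shows that $Jr$ has a stable realization with $k$ states when $r\in\mathcal S_k$. We have $\langle f-P_Kf,r\rangle=\langle Jf,Jr\rangle$ and $\|Jr\|=\|r-P_Kr\|$, so (2) follows from Lemma 2.

**The new space.** For $|a|<1$, let

$$K_a=\{h:(L-a)h\in K\}=K\oplus J^*\ker(L-a).$$

The kernel of $L-a$ consists of the sequences $(a^k\xi)_k$ with $\xi\in\mathbb C^p$. Hence, for $v\in\mathbb C^q$, the vector $h_0=(P_{K_a}-P_K)fv$ satisfies

$$\|h_0\|^2=(1-|a|^2)\Big\|\sum_k\bar a^k(Jf)_kv\Big\|^2=v^*\Phi(a)v.$$

Let $K^+$ be the real span of $K$, $\operatorname{Re}h_0$ and $\operatorname{Im}h_0$. It is $L$-invariant because $Lh_0-ah_0\in K$. Its complexification contains $h_0$, which is orthogonal to $K$. So, when $h_0\neq0$,

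$$e_f(K)-e_f(K^+)\ge\frac{|\langle h_0,fv\rangle|^2}{\|h_0\|^2\|v\|^2}=\frac{v^*\Phi(a)v}{\|v\|^2}. \tag{5}$$

**Computation.** Fix a rational $t>0$. We have $\|\Phi(a)\|_2>t$ exactly when some elementary symmetric function of the eigenvalues of $|\det(I-\bar aA)|^2(tI-\Phi(a))$ is negative. These functions are polynomials in $(\operatorname{Re}a,\operatorname{Im}a)$ of polynomial degree and bit length, and they can be computed by interpolation.

Cylindrical algebraic decomposition runs in polynomial time in two variables (Collins, 1975). It decides whether this open subset of the disk is empty, and otherwise finds a point $a$ in it with rational coordinates. Symmetric Gaussian elimination then finds $v$, with rational real and imaginary parts, such that $v^*\Phi(a)v>t\|v\|^2$.

Bisection on $t\in[0,\|f\|^2]$, together with (5), gives $\tilde\gamma$ and $K^+$. If no tested $t$ succeeds, we return $(0,K)$. Finally, if $(\hat A,\hat C)$ represents $K$, then $K_a$ is represented by

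$$\left(\begin{bmatrix}aI&\hat C\\0&\hat A\end{bmatrix},\ [\,I\ \ 0\,]\right).$$

Thus $h_0$ and a rational pair for $K^+$ are obtained by exact linear algebra. ∎

### A.4 Proof of Lemma 4

Call a pair $(\hat A,\hat C)$ *contractive* if $\hat A'\hat A+\hat C'\hat C\preceq I$. Telescoping gives $\|\hat O\|_2\le1$, so $\hat O\hat O^*$ is dominated by the projection onto the range of $\hat O$. We prove a slightly more general statement, which is used again in A.5.

**Claim.** *From polynomially many bits of a stable contractive pair, one can compute a rational stable pair with the same number of states whose mode space $\tilde K$ satisfies*

$$e_f(\tilde K)\le\|f\|^2-\|\hat O^*f\|_F^2+\tau. \tag{6}$$

*The precision depends only on $f$, $\tau$ and the number of states.*

Let $Z$ be $\hat A$ stacked on $\hat C$, so $\|Z\|_2\le1$. On this unit ball, the map

$$Z\mapsto\hat O^*f=\sum_k(\hat A')^k\hat C'f_k$$

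is Lipschitz with constant $\Lambda=\sum_k(k+1)\|f_k\|_F$. By Cauchy–Schwarz, $\Lambda^2\le\Lambda_1:=2\sum_k(k+1)^4\|f_k\|_F^2$. The number $\Lambda_1$ is rational of polynomial size, since it is obtained from five nested Lyapunov equations.

Put $\eta=\tau/(4+4\Lambda_1)$ and choose a dyadic $\tilde Z$ within $\eta/2$ of $(1-\eta)Z$. Then $\|\tilde Z\|_2<1$, so $\tilde Z$ is stable and contractive. Also $\|\tilde Z-Z\|_2\le2\eta$. The value $\|\hat O^*f\|_F^2$ therefore changes by at most $4\eta\Lambda\|f\|\le\tau$, which proves the claim.

Now represent $K$ by a pair $(A_K,C_K)$ with Gramian $Q_K\succ0$. The pair $(Q_K^{1/2}A_KQ_K^{-1/2},\,C_KQ_K^{-1/2})$ is contractive and can be approximated in polynomial time. Its operator $\hat O$ is an isometry onto $K$, so the right side of (6) equals $e_f(K)+\tau$. ∎

### A.5 Proof of Lemma 5

Write $g=OB$ with $d$ states. After removing unobservable states, $Q\succ0$. If $d<2n$, return the range of $O$.

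**Step 1: a relaxation.** Consider the semidefinite program

$$\min\ \operatorname{Tr}(B'MB)\quad\text{subject to}\quad A'MA\preceq M\preceq Q,\quad \operatorname{Tr}(I-Q^{-1}M)\le n. \tag{7}$$

Put $Y=I-Q^{-1/2}MQ^{-1/2}$. If $M$ comes from a mode space of dimension at most $n$, Lemma 1 gives $0\preceq Y\preceq I$ and $\operatorname{rank}Y\le n$. Such an $M$ is feasible, so the value of (7) is at most $E_n(g)$.

Take a feasible rational $M$ with $\operatorname{Tr}(B'MB)\le E_n(g)+\tau/4$. Let $Q_0$ solve $Q_0=A'Q_0A+I$, and set

$$X=Q-2M-sQ_0 .$$

Choose a rational $s>0$ such that $s\operatorname{Tr}(B'Q_0B)\le\tau/4$ and $X$ is nonsingular. At most $d$ values of $s$ make $X$ singular.

We have $Q-2M=Q^{1/2}(2Y-I)Q^{1/2}$, with $Y\succeq0$ and $\operatorname{Tr}Y\le n$. Hence the number $k$ of positive eigenvalues of $X$ is less than $2n$. Moreover,

$$A'XA-X+C'C=2(M-A'MA)+sI\succ0. \tag{8}$$

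**Step 2: a system with $k$ states.** The map

$$A_c=\tfrac12(A-I)(A+I)^{-1},\qquad C_c=C(A+I)^{-1}$$

is a bijection from stable pairs onto pairs with spectrum in the open left half-plane. For any two stable pairs and any matrix $Z$, direct expansion gives

$$(A+I)'\big(A_c'Z+Z\hat A_c+C_c'\hat C_c\big)(\hat A+I)=A'Z\hat A-Z+C'\hat C. \tag{9}$$

By (8) and (9), $\Delta=A_c'X+XA_c+C_c'C_c\succ0$. Put $F=-X^{-1}(A_c'X+C_c'C_c)$. Then

$$XF+F'X=-\Delta-C_c'C_c\prec0. \tag{10}$$

Thus $x'Xx$ strictly decreases along nonzero solutions of $\dot x=Fx$. It follows that $F$ has no eigenvalue on the imaginary axis. It also follows that $X$ is positive definite on the stable subspace of $F$ and negative definite on the antistable one. These subspaces are complementary, so the stable one has dimension $k$.

Let the columns of $V$ be a basis of the stable subspace with $V'XV=I$. Define $\hat A_c$ by $FV=V\hat A_c$, put $\hat C_c=C_cV$, and let $(\hat A,\hat C)$ be the corresponding stable pair. If $k=0$, this is the empty pair. By construction,

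$$\hat A_c'+\hat A_c+\hat C_c'\hat C_c=-V'\Delta V\preceq0,\qquad A_c'(XV)+(XV)\hat A_c+C_c'\hat C_c=0 .$$

By (9), the first relation says that $(\hat A,\hat C)$ is contractive. The second says that $XV$ solves $Z=A'Z\hat A+C'\hat C$, whose unique solution is $O^*\hat O$. Hence $\hat O^*g=V'XB$.

Write any $x$ as $V\xi+x_-$ with $V'Xx_-=0$. The range of $V$ is a maximal positive subspace for $X$, so $x_-'Xx_-\le0$. Hence $x'Xx\le\|\xi\|^2=\|V'Xx\|^2$. Applying this to the columns of $B$,

$$\|g\|^2-\|\hat O^*g\|_F^2\le\operatorname{Tr}\big(B'(Q-X)B\big)\le2E_n(g)+3\tau/4 .$$

The claim in A.4, applied to $g$ with tolerance $\tau/4$, gives the required space.

**Step 3: running time.** Call a positive number *moderate* if the absolute value of its logarithm is polynomially bounded.

Iterating $A'MA\preceq M$ gives $M\succeq0$, so the feasible set of (7) is bounded by $Q$. It contains a ball of moderate radius about $(1-\frac1{2d})Q+s_0Q_0$, for any moderate $s_0$ with $s_0Q_0\preceq Q/(4d)$. The ellipsoid method (Grötschel et al., 1988), followed by a small shrinkage toward this center, therefore finds $M$ in polynomial time.

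It remains to approximate $(\hat A,\hat C)$. Factor the characteristic polynomial of the rational matrix $F$ as $\chi_-\chi_+$, according to the signs of the real parts of the roots. By (10), these real parts have moderate absolute value. The roots can be approximated in polynomial time (Pan, 2002). The spectral projection onto the stable subspace is

$$\Pi=\chi_+(F)\big(\chi_+(F)+\chi_-(F)\big)^{-1}.$$

The determinant of the inverted matrix is a product of differences of roots in opposite half-planes, so $\Pi$ can be approximated in polynomial time.

The nonzero singular values of $\Pi$ are at least one. Column pivoting therefore finds $k$ columns $V_0$ with moderate least singular value. Integrating (10) gives $x'Xx\ge\lambda_{\min}(\Delta)\|x\|^2/(2\|F\|_2)$ on the stable subspace. So $V=V_0(V_0'XV_0)^{-1/2}$ and $\hat A_c=V'XFV$ can be approximated in polynomial time. Inverting the map of Step 2 requires only $(I-2\hat A_c)^{-1}$, which has norm at most one. ∎

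## Appendix B: Convergence Analysis

### B.1 Proof of Theorem 1

Every $K_j$ has dimension at most $2n+2\cdot40n=82n$. Each is an output of Round, so its size is bounded by a fixed polynomial. The running time follows from Lemmas 3–5.

Suppose that the output has error above $E_n(f)+\epsilon$. Then so does every $K_j$ in every round, and so does $\{0\}$. Fix $r\in\mathcal S_n$ with $\|f-r\|^2\le E_n(f)+\epsilon/2$. For each of these spaces $K$, put

$$x(K)=e_f(K)-\|f-r\|^2>\epsilon/2,\qquad s(K)=\pi^2n\,\gamma_f(K).$$

**Step 1: the model is close to $r$.** Let $g=P_Kf$, $D=\|g-r\|^2$, $x=x(K)$ and $s=s(K)$. Expand $\|f-r\|^2$ and use $f-g\perp g$. Since $\|r-P_Kr\|\le\|r-g\|$, inequality (2) gives

$$x+D=2\langle f-g,r\rangle\le2\sqrt{sD}. \tag{11}$$

As $x>0$ and $2\sqrt{sD}\le s+D$, we obtain

$$D\le4s,\qquad \epsilon/2<x\le s,\qquad \tau<\frac{s}{5000n}. \tag{12}$$

**Step 2: the cost of compression.** Let $K$ be the space at the start of a round, with $g,D,x,s$ as above. Let $\tilde g\in\mathcal S_{2n}$ be the projection of $g$ onto $\mathrm{Compress}(g,n)$. Since $E_n(g)\le D$, Lemma 5 gives $\|g-\tilde g\|^2\le2D+\tau$. By (2) and (12),

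$$2|\langle f-g,\,g-\tilde g\rangle|=2|\langle f-g,\tilde g\rangle|\le2\sqrt{2s}\,\|g-\tilde g\|\le2\sqrt{2s(8s+\tau)}\le8s+\tau .$$

Also $e_f(K_0)\le\|f-\tilde g\|^2+\tau$. Using (11) and (12),

$$x(K_0)\le x+2D+8s+3\tau\le2\sqrt{sD}+D+8s+3\tau\le17s .$$

**Step 3: the effect of growth.** Write $x_j=x(K_j)$ and $s_j=s(K_j)$. Lemmas 3 and 4, with (12) applied to $K_j$, give

$$x_{j+1}\le x_j-\frac{s_j}{\pi^2n}+2\tau\le x_j-\frac{s_j}{10n}. \tag{13}$$

Since $s_j\ge x_j$, the first $30n$ steps give $x_{30n}\le17e^{-3}s<0.85s$. Summing (13) over the last $10n$ steps and using $x_{40n}>0$, we find $j<40n$ with $s_j<0.85s$. The space selected at the end of the round therefore satisfies

$$s(K_{\rm new})\le0.85s+\pi^2n\tau\le0.9s .$$

Initially $s\le10n\|f\|^2$. Since $0.9\le e^{-1/10}$, the prescribed number of rounds brings $s$ down to at most $\epsilon/2$. This contradicts (12). ∎

### B.2 Proof of Corollary 1

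Orders add under sums, so $\hat g\in\mathcal S_{164n}$. Fix $r\in\mathcal S_n$ and put

$$b=f-r,\qquad x_1=r-g^{(1)},\qquad x_2=r-\tfrac12\big(g^{(1)}+g^{(2)}\big).$$

Theorem 1, applied to the two calls, gives

$$\|b+x_1\|^2\le\|b\|^2+\epsilon,\qquad \|b+x_2\|^2\le\|b+\tfrac12x_1\|^2+\epsilon/4 .$$

Adding these yields

$$2\langle b,\tfrac12x_1+x_2\rangle+\tfrac34\|x_1\|^2+\|x_2\|^2\le5\epsilon/4 .$$

With $x=r-\hat g$, we have $\frac12x_1+x_2=\frac32x$. By Cauchy–Schwarz, $\|\frac32x\|^2\le\frac43\big(\frac34\|x_1\|^2+\|x_2\|^2\big)$. Hence $2\langle b,x\rangle+\frac98\|x\|^2\le\epsilon$, which is (3). ∎

## Appendix C: Statistical Analysis

### C.1 Proof of Theorem 2

Here $c_1$ and $C_1$ denote absolute constants. We use two standard discretizations.

- By Bernstein's inequality, the maximum norm of a matrix trigonometric polynomial of degree below $T$ is at most twice its maximum over $8T$ equally spaced points.
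- A spectral norm is at most twice its maximum over $1/4$-nets of the unit spheres. In $\mathbb C^q$ such a net needs at most $9^{2q}$ points (Vershynin, 2018, Chapter 4).

**Step 1: the design.** We show that, with probability at least $1-\delta/3$,

$$\Sigma:=\sum_{t=T}^{N_1}x_tx_t'\succeq\frac N2I,\qquad\text{where }N_1=N+T-1. \tag{14}$$

The Fourier argument follows Djehiche et al. (2021) and Lee (2022). Replace all inputs outside $1,\dots,N_1$ by zero and sum $x_tx_t'$ over all $t$. The result is a section of the block Toeplitz operator with symbol

$$\Omega(\theta)=\sum_{|s-t|<T}u_su_t'e^{\mathrm i(s-t)\theta}.$$

It exceeds $\Sigma$ by two boundary sums. Each has norm at most $\max_\theta\|\sum_tu_te^{\mathrm it\theta}\|^2$, where $t$ runs over the first or the last $T-1$ inputs.

Fix $\theta$ and a unit vector $v$. Then $v^*\Omega(\theta)v$ is a Gaussian quadratic form with mean $N_1$. Its matrix has spectral norm at most $2T$ and squared Frobenius norm at most $2TN_1$. By the Hanson–Wright inequality, it is within $N_1/16$ of its mean except with probability $2e^{-c_1N_1/T}$. By the Gaussian tail bound, each boundary sum satisfies $|v^*\sum_tu_te^{\mathrm it\theta}|^2\le N_1/128$ except with probability $4e^{-c_1N_1/T}$.

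The assumption on $N$ allows a union bound over the $8T\cdot9^{2q}$ grid points. It gives $\Omega(\theta)\succeq\frac34N_1I$ for all $\theta$, and bounds each boundary sum by $N_1/8$. This proves (14).

**Step 2: the error decomposition.** Put $\rho_t=z_t-\bar z_t$ and $\nu_t=\bar z_t-\sum_{k<T}f_ku_{t-k}$. Identify $p\times Tq$ matrices with responses of length $T$. Then $\hat f-f=\xi+\psi$, where

$$\xi=\sum_t\zeta_tx_t'\,\Sigma^{-1},\qquad \psi=\sum_t(\nu_t+\rho_t)x_t'\,\Sigma^{-1}-(f_k\mathbf 1_{k\ge T})_k .$$

We bound the three parts of $\psi$.

- For $k\ge T$ we have $f_k=\mathbb E[\rho_tu_{t-k}']$. Bessel's inequality gives $\sum_{k\ge T}\|f_k\|_F^2\le\beta_T^2$.
- On (14), $\|\sum_t\rho_tx_t'\Sigma^{-1}\|_F^2\le\frac2N\sum_t\|\rho_t\|^2$. The right side has mean $2\beta_T^2$.
- The matrices $\nu_tx_t'$ are centered, and they are independent at lags of at least $T$. Conditional Jensen gives $\mathbb E\|\nu_t\|^4\le\vartheta^4$, and $\mathbb E\|x_t\|^4\le3T^2q^2$. Hence $\mathbb E\|\sum_t\nu_tx_t'\|_F^2\le4NT^2q\vartheta^2$.

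By Markov's inequality, outside an event of probability $\delta/3$, (14) implies

$$\|\psi\|^2\le\frac{C_1}\delta\Big(\frac{\vartheta^2T^2q}{N}+\beta_T^2\Big). \tag{15}$$

**Step 3: the measurement noise.** Condition on inputs that satisfy (14). Then $\xi$ is Gaussian with covariance at most $(2\sigma^2/N)I$. Put $\xi(z)=\sum_{k<T}\xi_kz^k$.

Give the circle $|z|^2=1-2^{-j}$ the weight $\varpi=2^{-j}$, for $0\le j\le\lceil\log_2T\rceil$. Give the unit circle the weight $\varpi=1/T$. By the maximum principle, $\gamma(\xi)$ is at most twice the maximum of $\varpi\|\xi(z)\|_2^2$ over these circles.

On each circle, $\varpi\sum_{k<T}|z|^{2k}\le1$. So for unit vectors $a$ and $b$, the centered Gaussian variable $\sqrt\varpi\,a^*\xi(z)b$ has second moment at most $2\sigma^2/N$. Discretizing and taking a union bound gives, with probability at least $1-\delta/3$,

$$\gamma(\xi)\le C_1\sigma^2\,\frac{p+q+\log(T/\delta)}N. \tag{16}$$

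**Step 4: the oracle inequality.** Let $r\in\mathcal S_n$, so that $\hat g-r\in\mathcal S_{165n}$. Use (4), then (3) for $\hat f$, then Lemma 2:

$$\begin{aligned}R(\hat g)-R(r)&=\|\hat f-\hat g\|^2-\|\hat f-r\|^2+2\langle\xi+\psi,\hat g-r\rangle\\&\le\tfrac\epsilon2-\tfrac18\|\hat g-r\|^2+2\big(\pi\sqrt{165n\gamma(\xi)}+\|\psi\|\big)\|\hat g-r\|\\&\le\tfrac\epsilon2+16\cdot165\,\pi^2n\,\gamma(\xi)+16\|\psi\|^2 .\end{aligned}$$

Rounding $\hat f$ to rationals adds a term of squared norm at most $\epsilon/64$ to $\psi$. This costs at most $\epsilon/2$ and a factor of two in the last term. Substituting (15) and (16) completes the proof. ∎

### C.2 Proof of Proposition 1

Let $\eta=\sigma/(4\sqrt N)$. Define $f^\pm$ by $f_0^\pm=\operatorname{diag}(1\pm\eta,1\mp\eta)$ and $f_k^\pm=0$ for $k\ge1$. Then $E_1(f^\pm)\le(1-\eta)^2$. For $r\in\mathcal S_1$, the matrix $r_0$ has rank at most one, so

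$$\|f^+-r\|^2+\|f^--r\|^2\ge2\|I-r_0\|_F^2+4\eta^2\ge2+4\eta^2 .$$

Thus every $r\in\mathcal S_1$ has excess risk at least $2\eta$ on one of the two systems. The Kullback–Leibler divergence between the two laws of the data is $4N\eta^2/\sigma^2=1/4$. By Pinsker's inequality their total variation distance is below $1/2$. So the learner has excess risk at least $2\eta$ with probability at least $1/4$ under one of them. ∎

## Appendix D: Hardness

### D.1 Proof of Theorem 3

We use three published facts.

**(F1)** Max-Cut on cubic graphs has a constant NP-hardness gap (Berman and Karpinski, 1999). For a cubic graph on $v$ vertices with adjacency matrix $\mathsf A$, put

$$\mu=\max_{x\in\{\pm1\}^v}\frac{-x'\mathsf Ax}{9v}.$$

This is an increasing affine function of the largest fraction of edges in a cut. So, for an absolute $\varsigma>0$, it is NP-hard to distinguish $\mu\ge t$ from $\mu\le t-\varsigma$, given the graph and a rational $t$.

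**(F2)** For odd primes $\ell$, the Cayley graphs of $SL_2(\mathbb F_\ell)$ with generators $s_1=\left[\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right]$ and $s_2=s_1'$ have a uniform spectral gap (Selberg's theorem; see Lubotzky, 1994, Section 4.4). Equivalently, in any unitary representation, a vector moved at most $\rho$ by both generators is within $O(\rho)$ of its average over the group.

**(F3)** The principal series gives $(\ell-3)/2$ inequivalent irreducible unitary representations of $SL_2(\mathbb F_\ell)$ of dimension $\ell+1$ (Fulton and Harris, 1991, Section 5.2). They are induced from characters, so their matrices are explicit monomial matrices of roots of unity.

All constants in $O(\cdot)$ below are absolute.

**Step 1: a quadratic form with six terms.** Choose a prime $\ell\in[2v+3,4v+6]$ and put $d=v(\ell+1)$. Let $U_1,U_2$ be the images of $s_1,s_2$ in the direct sum of $v$ of the representations in (F3). By Schur's lemma, the matrices that commute with this direct sum are those of the form $\operatorname{diag}(x)\otimes I$.

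Define $d\times d$ contractions

$$S_{01}=S_{02}=S_{03}=I,\qquad S_{12}=U_1,\qquad S_{23}=U_2,\qquad S_{13}=\tfrac13\mathsf A\otimes I,\qquad S_{ba}=S_{ab}^* .$$

Let $h_{13}=h_{31}=-\alpha$ for a small $\alpha\in(0,1)$, and let $h_{ab}=1$ for all other $a\ne b$. For Hermitian contractions $X_0,\dots,X_3$, put

$$H(X)=\frac1d\sum_{a<b}h_{ab}\operatorname{Tr}(X_aS_{ab}X_bS_{ab}^*).$$

If every $X_a$ equals $\operatorname{diag}(x)\otimes I$ for an optimal sign vector $x$, then $H(X)=5+\alpha\mu$.

For an upper bound, use the norm $\|Z\|_{(d)}=\|Z\|_F/\sqrt d$. Hermitian contractions satisfy

$$\tfrac1d\operatorname{Tr}(Z_1Z_2)\le1-\tfrac12\|Z_1-Z_2\|_{(d)}^2.$$

Let $\rho$ be the largest value of $\|X_a-S_{ab}X_bS_{ab}^*\|_{(d)}$ over the five pairs $a<b$ with $h_{ab}=1$. These five terms contribute at most $5-\rho^2/2$ to $H$.

By the triangle inequality, $\|X_0-U_jX_0U_j^*\|_{(d)}\le3\rho$ for $j=1,2$. Apply (F2) to the action of the group by conjugation. The average of $X_0$ is $\operatorname{diag}(x)\otimes I$ for some $x\in[-1,1]^v$, and every $X_a$ is within $O(\rho)$ of it. The function $x'\mathsf Ax$ is affine in each coordinate, so its minimum over the cube is attained at a vertex. Hence

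$$H(X)\le5-\rho^2/2+\alpha\mu+O(\alpha\rho)\le5+\alpha\mu+O(\alpha^2).$$

Replace $U_1,U_2$ by contractions with rational real and imaginary parts, within $\alpha^2$ in spectral norm. This changes $H$ by $O(\alpha^2)$. Put $H_0=5+\alpha t-\alpha\varsigma/4$. For a sufficiently small fixed rational $\alpha$, we obtain the following dichotomy.

- If $\mu\ge t$, then $H(X)\ge H_0$ for some diagonal sign matrices $X_a$.
- If $\mu\le t-\varsigma$, then $H(X)\le H_0-\alpha\varsigma/2$ for all Hermitian contractions $X_a$.

**Step 2: the system.** Index eight blocks of size $d$ by pairs $(a,\sigma)\in\{0,1,2,3\}\times\{\pm1\}$, and also number them $j=1,\dots,8$. Let $\eta=1/32$, and let $\kappa>0$ be a small rational constant. Define

$$A_+=\operatorname{diag}(\lambda_jI_d),\qquad \lambda_j=(1-\kappa)\frac{j+\mathrm i}{j-\mathrm i}.$$

Let $Q_+$ and $W_+$ be Hermitian with identity diagonal blocks. For $a\ne b$, their blocks in position $((a,\sigma),(b,\tilde\sigma))$ are

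$$\kappa\eta\,S_{ab}\qquad\text{and}\qquad-\eta\,\sigma\tilde\sigma\,h_{ab}S_{ab},$$

respectively. All other blocks vanish.

Let $A,Q,W$ be the images of $A_+,Q_+,W_+$ under the map

$$Z\mapsto\begin{bmatrix}\operatorname{Re}Z&-\operatorname{Im}Z\\\operatorname{Im}Z&\operatorname{Re}Z\end{bmatrix}.$$

Then $\|Q-I\|_2\le6\kappa\eta$, $\|W-I\|_2\le1/4$ and $A'A=(1-\kappa)^2I$. Consequently $Q-A'QA\succeq(\kappa-12\kappa\eta)I\succ0$.

Choose rational $C$ and $B$ with $C'C=Q-A'QA$ and $BB'=W$. This takes polynomial time: compute an $LDL'$ factorization, write each pivot $a/b$ as $ab/b^2$, and expand $ab$ in binary as a sum of squares. The system $(A,B,C)$ has Gramian $Q$. Let $f=OB$ and $n=8d$.

A fixed unitary change of basis turns the real image of each $Z$ into $\operatorname{diag}(Z,\bar Z)$. In that basis, $A$ has sixteen scalar blocks with distinct eigenvalues. Write $Z^\circ$ for the block diagonal part of a matrix and $Z^\times=Z-Z^\circ$ for the rest.

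Let $Y$ be a block diagonal orthogonal projection. Then

$$\operatorname{Tr}(YQYW)=\operatorname{Tr}Y+\Xi(Y),\qquad \Xi(Y):=\operatorname{Tr}(YQ^\times YW^\times)=-2\kappa\eta^2d\,\big(H(X)+H(\tilde X)\big). \tag{17}$$

Here $X_a=Y_{(a,+1)}-Y_{(a,-1)}$ is formed from the first eight blocks, and $\tilde X_a$ is formed in the same way from the conjugates of the last eight. All of these are Hermitian contractions. Taking $Y=I$ gives $\|f\|^2=16d$.

**Step 3: completeness.** Suppose $\mu\ge t$. Take the sign matrices from Step 1 and put $Y_{(a,\sigma)}=(I+\sigma X_a)/2$ in both halves. In the original basis, $Y$ is a real projection of rank $8d$ that commutes with $A$. Hence $r=O(I-Y)B\in\mathcal S_n$ and $\|f-r\|^2=\operatorname{Tr}(YQYW)$. By (17),

$$n+E_n(f)\le16d-4\kappa\eta^2dH_0=:\Theta. \tag{18}$$

**Step 4: soundness.** We show that for every mode space $K$ there is a block diagonal orthogonal projection $Y$ with

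$$\dim K+e_f(K)\ge16d+\Xi(Y)-O(\kappa^2d). \tag{19}$$

Let $m=\dim K$, take $M$ from Lemma 1, and put $G=Q-M$. Then $e_f(K)=\operatorname{Tr}(MW)$, $G\succeq0$, $\operatorname{rank}G\le m$ and $M^\circ+G^\circ=I$.

The positive semidefinite matrix $M-A^*MA$ has blocks $(1-\bar\lambda_i\lambda_j)M_{ij}$. The scalar factor is at most $2\kappa$ when $i=j$. When $i\ne j$, its modulus is bounded below by an absolute constant. In any positive semidefinite block matrix, an off-diagonal block is a contraction multiplied on each side by the square root of the corresponding diagonal block. Therefore

$$M^\times=(M^\circ)^{1/2}Z\,(M^\circ)^{1/2}\quad\text{for some $Z$ with }\|Z\|_2=O(\kappa). \tag{20}$$

In particular, $\|G^\times\|_2=\|Q^\times-M^\times\|_2=O(\kappa)$.

Let $\Pi$ be the spectral projection of $G^\circ$ for the eigenvalues that are at least $1/2$. Put $k=\operatorname{rank}\Pi$ and $Y=I-\Pi$. Both projections are block diagonal and commute with $M^\circ$. For small $\kappa$,

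$$\Pi G\Pi\succeq\tfrac14\Pi,\qquad \|\Pi GY\|_2=O(\kappa),\qquad YGY\preceq\tfrac23Y .$$

Hence $k\le m$. The Schur complement of the block $\Pi G\Pi$ in $G$ is positive semidefinite, has rank at most $m-k$, and has norm at most $2/3$. It differs from $YGY$ by $O(\kappa^2)$ in norm. Since $W\preceq\frac54I$,

$$\operatorname{Tr}(YGYW)\le\tfrac56(m-k)+O(\kappa^2d). \tag{21}$$

Next put $b=\operatorname{Tr}(\Pi M\Pi)=\|\Pi(M^\circ)^{1/2}\|_F^2$. We have $\Pi MY=\Pi M^\times Y$, so (20) gives $\|\Pi MY\|_F=O(\kappa\sqrt b)$. Since $W\succeq\frac34I$ and $\|W\|_F=O(\sqrt d)$,

$$\operatorname{Tr}(\Pi M\Pi W)+2\operatorname{Re}\operatorname{Tr}(\Pi MYW)\ge\tfrac34b-O(\kappa\sqrt{bd})\ge-O(\kappa^2d). \tag{22}$$

The remaining part of $\operatorname{Tr}(MW)$ is $\operatorname{Tr}(YMYW)=\operatorname{Tr}(YQYW)-\operatorname{Tr}(YGYW)$. Combining (17), (21) and (22) with $\operatorname{Tr}Y=16d-k$,

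$$m+\operatorname{Tr}(MW)\ge16d+\tfrac16(m-k)+\Xi(Y)-O(\kappa^2d),$$

which proves (19).

Now suppose $\mu\le t-\varsigma$. By (17), (19) and Step 1, for a sufficiently small fixed $\kappa$, every mode space satisfies

$$\dim K+e_f(K)\ge\Theta+2\kappa\eta^2\alpha\varsigma d-O(\kappa^2d)\ge\Theta+\kappa\eta^2\alpha\varsigma d. \tag{23}$$

**Step 5: the reduction.** Take a positive rational $c\le\kappa\eta^2\alpha\varsigma/32$. Let $g$ be a solution of the task in Theorem 3, with $m$ states. If $\mu\ge t$, then (18) gives

$$m+\|f-g\|^2\le\Theta+cn+c\|f\|^2=\Theta+24cd .$$

If $\mu\le t-\varsigma$, then (23), applied to the mode space of $g$, gives $m+\|f-g\|^2\ge\Theta+32cd$. The quantity $m+\|f-g\|^2$ can be computed exactly in polynomial time, so a solution decides the problem in (F1). ∎

### D.2 Proof of Corollary 2

Take the system from D.1 and scale it by a rational number so that $\frac12\le\|f\|\le1$. Let $f^T$ be its truncation to the first $T$ Markov parameters. The bounds on $A$ and $Q$ give

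$$\|f-f^T\|^2\le4(1-\kappa)^{2T}\|f\|^2 .$$

So a constant $T$ ensures $\|f-f^T\|\le c\|f\|/20$.

Simulate a trajectory of $f^T$ to the precision that the learner reads, and run the learner with $\epsilon=c/16$. With probability $2/3-o(1)$, its output satisfies $\|f^T-g\|^2\le E_n(f^T)+c\|f\|^2/4$. The triangle inequality then gives $\|f-g\|^2\le E_n(f)+c\|f\|^2$. The learner thus solves the task of Theorem 3 in randomized polynomial time, which implies $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
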